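# Limits of Task Grouping on Graphs with a Shared Encoder and Task-Specific Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Task grouping methods train multitask models on subsets of $T$ tasks and use the losses to decide which tasks should share a model. Li, Ju, Sharma, and Zhang do this with $O(T)$ trainings, averaged into a matrix of higher-order affinities. Their analysis concerns a linear graph neural network with one predictor for all tasks. We study the same network with an encoder of width $r$ and one head per task, on instances where some grouping into $b$ models has zero loss.

Our first bounds cover every adaptive, randomized algorithm that sees only the exact losses of optimally trained models and outputs at most $b$ groups. For fixed $r\ge10$ and a suitable $b$, reaching zero loss takes $\Omega(T^{r-\sqrt{8r}})$ trainings, while $\binom{T}{r+1}$ always suffice. If the width may grow with $T$, it takes $2^{\Omega(T)}$ trainings even for $b=2$. If the budget may grow too, reaching loss $T^{-14}$ takes $2^{\Omega(T^{1/4})}$ trainings. Lastly, we give explicit instances with two zero-loss groups on which any assignment of tasks to $o(\sqrt T/\log T)$ models, computed from the population affinity matrices of all orders, is asymptotically no better than a single model.

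## 1 Introduction

How many multitask models must we train to learn which tasks belong together? Consider $T$ node labeling tasks on one graph, such as membership in $T$ overlapping communities, with a budget of $b$ models. We may train a model on any subset of tasks and record the loss of each member. There are $2^T$ subsets, so practical methods inspect a few and extrapolate.

Standley et al. [11] extrapolate from pairs. Li, Ju, Sharma, and Zhang [6] observe that pairs predict larger subsets poorly. They train on $O(T)$ random subsets, average the losses into a $T\times T$ affinity matrix, and cluster it. Their experiments use a shared encoder with a separate head for each task, but their planted model has no heads. They leave more general planted models as an open direction.

This paper shows that heads change the problem. Without heads, the losses on pairs determine the losses on all subsets. With heads and an encoder of width $r$, finding the best grouping requires, in the worst case, nearly as many trainings as listing all subsets of size $r+1$.

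**Approach.** One training returns up to $T$ real numbers, and an instance has only $O(T^2)$ real parameters. A lower bound must therefore keep the parameters out of every digit of the answers. We place a secret in tasks that are fitted perfectly in every subset. These tasks affect the other losses only through the number of encoder dimensions they occupy. The remaining tasks reserve part of each model, which turns grouping into a problem of packing vectors under rank constraints.

**Summary of Contributions.** All results concern the linear model with squared loss, equal label norms, and a common set of labeled nodes. The first two concern algorithms that see only losses and respect the planted budget.

1. For fixed width $r$ and the worst budget, the number of trainings needed for zero loss has exponent between $r-\sqrt{8r}$ and $r+1$ (Theorem 5.1).
2. For growing width, zero loss needs $2^{\Omega(T)}$ trainings with two groups (Theorem 5.2). With a growing budget, inverse-polynomial loss needs $2^{\Omega(T^{1/4})}$ (Theorem 5.3).
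3. Assigning tasks to models from the population affinity matrices can fail even with many extra models. It can also incur constant loss when the optimum is zero (Theorem 5.4).

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the reduction from packing. Section 5 states the theorems, whose longer proofs appear in the appendices.

## 2 Related Work

### 2.1 Task grouping and task affinities

Standley et al. [11] note that choosing the best groups is NP-hard even when the losses of all candidates are given. This does not bound the number of losses that must be measured. Surrogate models [7, 16] predict unmeasured losses from sampled subsets. Our bounds apply to any grouping method that fits such a model to measured losses alone. Methods that read gradients [3, 8] use more information than we allow. Zhang and Cheng [15] study how gradient-based affinities depend on overlap between the tasks' samples. In our instances the overlap is complete.

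The linear model with heads is studied by Wu, Zhang, and Ré [13], who show that no transfer occurs when the width is at least the number of tasks. We know of no earlier superlinear lower bound on the number of trainings in this model with unrestricted subset sizes.

### 2.2 Oracle lower bounds

With the labels in hand, our problem is to cover points by subspaces, which is NP-hard [9]. Our bounds are unconditional and permit unlimited computation.

Hiding a set of unusually low rank is a classical device for matroid and submodular oracles [4, 10, 12]. The packing problem behind Theorem 5.2 is of this standard kind. The one behind Theorem 5.3 builds on the spike matroids used by Seymour [10] and on Zaslavsky's lift matroids [14]. These arguments do not apply directly, because our oracle reports real residuals for any set of rank above $r$. Section 4 addresses this difference. Theorem 5.4 uses Kerdock's quadratic forms [2, 5] and the trace method of Ahlswede and Winter [1].

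## 3 Investigating Task Relationships with Heads

### 3.1 Setup and background

**Models.** As in [6], let $P_G$ be a full-rank diffusion matrix of a graph, and let $X$ hold $d$ isotropic Gaussian features per node. Let $Z$ consist of the rows of $P_GX$ at $m$ labeled nodes, where $m\ge d\ge T$. Almost surely $Z$ has rank $d$. Training on a subset $S\subseteq[T]$ minimizes
$$\sum_{i\in S}\frac1m\big\|ZWa_i-Y^{(i)}\big\|^2$$
over an encoder $W\in\mathbb R^{d\times r}$ and heads $a_i\in\mathbb R^r$. As in the analysis of [6], losses are evaluated on the labeled nodes.

Let $U$ be an orthonormal basis of the column space of $Z$. We take $Y^{(i)}=\sqrt m\,Uy_i$ for unit vectors $y_i\in\mathbb R^d$. Thus any $T$ unit vectors define an instance, on any such graph.

Put $M_S=\sum_{i\in S}y_iy_i^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By the Eckart–Young theorem, training selects a top $r$-dimensional eigenspace $V_S$ of $M_S$. The loss of task $i\in S$ is
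$$f_i(S)=\operatorname{dist}(y_i,V_S)^2.$$
If $\lambda_r=\lambda_{r+1}$, we complete $V_S$ uniformly at random inside the tied eigenspace and take the expected loss. For $I\subseteq S$, the same theorem gives
$$\sum_{i\in I}f_i(S)\ \ge\ F(I):=\sum_{k>r}\lambda_k(M_I).\tag{1}$$

**Task grouping.** A grouping $\mathcal S$ consists of at most $b$ possibly overlapping sets that cover $[T]$. Following [6], each task uses its best model:
$$\mathcal L(\mathcal S)=\frac1T\sum_{i=1}^T\ \min_{S\in\mathcal S:\,i\in S}f_i(S).\tag{2}$$
An instance is *planted* if $[T]$ splits into $b$ sets whose vectors each span at most $r$ dimensions. Equivalently, some grouping has zero loss.

**Algorithms.** An algorithm knows $T,r,b$. In one *training* it chooses any set $S$ and receives $(f_i(S))_{i\in S}$ exactly. It may be adaptive and randomized. It *achieves loss $\varepsilon$* if, on every planted instance, it outputs a grouping of loss at most $\varepsilon$ with probability at least $1/2$. Any finite multiplicative approximation guarantee implies achieving loss zero.

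### 3.2 Which subsets are enough?

**Q1: What happens without heads?** With one shared predictor, $f_i(S)$ is the squared distance from $y_i$ to the mean of the vectors in $S$. A pair reveals $\|y_i-y_j\|^2/4$. Pairwise distances determine the points up to a rigid motion, so $\binom T2$ trainings determine every loss.

**Q2: What happens with heads?** Subsets of size at most $r$ always report zero. The next size is enough.

**Proposition 3.1.** *For every budget $b$, loss zero can be achieved with $\binom T{r+1}$ trainings.*

*Proof.* A set spans at most $r$ dimensions exactly when all its subsets of size $r+1$ have zero loss. Train on all such subsets of $[T]$, and then search over partitions. ∎

## 4 Our Approach

### 4.1 Hidden packing problems

Fix a finite set $E$ and positive integer capacities $s_1,\dots,s_b$, with $b\ge2$. Given nonzero vectors $(h_e)_{e\in E}$ in $\mathbb R^\rho$, a *packing* is a partition $E_1,\dots,E_b$ of $E$ with $\operatorname{rank}(E_k)\le s_k$ for all $k$. Parts may be empty.

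A *$p$-hidden packing problem* consists of a reference family $h^0$ and families $h^Q$, indexed by a finite set of secrets $Q$, such that:

* **(P1)** Every $h^Q$ has a packing.
* **(P2)** The reference family has no packing.
* **(P3)** For every $A\subseteq E$ and a uniform secret, $\Pr[\operatorname{rank}_Q(A)\ne\operatorname{rank}_0(A)]\le p$.

Normalize all vectors. Let $\sigma\in(0,1]$ be a lower bound on the nonzero eigenvalues of $\sum_{e\in A}h_eh_e^\top$, over all $A$ and all these families. It exists by finiteness.

### 4.2 From packing to task grouping

We first construct blocks of vectors that are hard to split among $b$ models.

**Lemma 4.1.** *Let $1\le l\le r$ and $\delta=1/(400b^2r^4)$. There are $2br$ vectors in $\{1\}\times[-1,1]^{l-1}$ such that any $2r$ of them satisfy $\sum vv^\top\succeq\delta^2I$.*

*Proof.* Draw the vectors independently and uniformly. For a unit vector $x$ and $t\le1/3$, we claim that $\Pr[|\langle x,v\rangle|\le t]\le2rt$. If $|x_j|\ge1/(2r)$ for some $j\ge2$, condition on the other coordinates of $v$. Otherwise $\sum_{j\ge2}|x_j|<1/2$, so $|\langle x,v\rangle|>\sqrt3/2-1/2>1/3$.

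Take a $\delta$-net of the sphere with at most $(3/\delta)^r$ points. If some $2r$ vectors violate the conclusion, then some net point has inner product at most $\delta+\delta\sqrt r\le2r\delta$ in absolute value with each of them. This has probability at most
$$\binom{2br}{2r}(3/\delta)^r(4r^2\delta)^{2r}\le(48e^2b^2r^4\delta)^r<1.\qquad∎$$

**Lemma 4.2.** *Take a $p$-hidden packing problem. Suppose that $r>\rho$, that $r>s_j+s_k$ for all $j\ne k$, and that $T\ge|E|+2b^2r$. Any algorithm that achieves a loss smaller than $\sigma(2T)^{-11}$ needs at least $1/(2p)-2b$ trainings.*

*Proof.* **The instance.** Each $e\in E$ gives a *hidden task*, whose vector is the normalized $h_e$. In an orthogonal space we add *filler tasks*, which do not depend on the secret.

Let $l_k=r-s_k$ and $\eta^2=\sigma/(2Tr)$. On $\bigoplus_k\mathbb R^{l_k}$, define the linear map
$$\Lambda v=\big(\text{sum of the first coordinates of the $b$ summands},\ \eta v\big).$$
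Its singular values are at least $\eta$. Block $k$ consists of the tasks $\Lambda v/\|\Lambda v\|$, where $v$ ranges over the vectors of Lemma 4.1 in the summand $\mathbb R^{l_k}$. Here $\Lambda v=(1,\eta v)$, so $1\le\|\Lambda v\|^2\le2$. Add copies of one filler task to reach $T$ tasks.

Joining block $k$ with part $k$ of a packing gives rank at most $r$. By (P1), every secret gives a planted instance.

**Losses reveal only a rank.** The matrix $M_S$ is the direct sum of a hidden part and a filler part. The hidden part has $j=\operatorname{rank}(S\cap E)\le r-1$ nonzero eigenvalues, each at least $\sigma$. After its first row and column are deleted, the filler part has trace at most $\eta^2Tr=\sigma/2$. By interlacing, at most one of its eigenvalues exceeds $\sigma/2$.

So at most $r$ eigenvalues of $M_S$ exceed $\sigma/2$, and they include all the nonzero hidden ones. The hidden tasks therefore have zero loss. The filler tasks have the losses that they would have alone at width $r-j$. Hence the answer depends only on $S$ and $j$.

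**Small loss gives a packing.** Let $I_1,\dots,I_b$ partition the tasks. Say that a part *holds* a block if it contains at least $2r$ of the block's $2br$ tasks. Every block is held by some part.

Let $\Pi$ project onto the summands of the blocks held by $I_j$. The filler part of $M_{I_j}$ dominates $\frac{\delta^2}2\Lambda\Pi\Lambda^\top$. Thus $M_{I_j}$ has at least
$$\operatorname{rank}(I_j\cap E)+\sum_{k\text{ held by }I_j}l_k\tag{3}$$
eigenvalues of size at least $\gamma:=\eta^2\delta^2/2$.

Suppose that $F(I_j)<\gamma$ for all $j$. Then (3) is at most $r$ for all $j$. Any two blocks have $l_k+l_{k'}>r$, so no part holds two of them. The parts therefore correspond one-to-one to the blocks. By (3), the sets $I_j\cap E$ form a packing after reordering.

**The adversary.** Consider an algorithm that always stops after $q$ trainings and outputs a grouping. Fix its randomness, and run it on the instance built from $h^0$. Assign each task to its best output group, obtaining a partition $I_1,\dots,I_b$.

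The queries, the output groups, and the parts $I_j$ are at most $q+2b$ fixed sets. By (P3), with probability at least $1-(q+2b)p$, all have the same hidden rank under $h^Q$ as under $h^0$. In that event the run and the best assignments are unchanged under $h^Q$. By (P2), the sets $I_j\cap E$ are not a packing in any order. So some $F(I_j)\ge\gamma$, and (1) gives
$$\mathcal L\ge\frac\gamma T=\frac{\sigma}{640000\,b^4r^9T^2}\ge\frac{\sigma}{(2T)^{11}},$$
where we used $b^2r\le T/2$. Averaging over the algorithm's randomness, success probability $1/2$ requires $(q+2b)p\ge1/2$. ∎

## 5 Theoretical Analysis

We now ask two questions.

* Can any algorithm do much better than the enumeration in Proposition 3.1?
* How much is lost by averaging the losses into affinity matrices?

**Fixed width.** The exponent in Proposition 3.1 is optimal up to $O(\sqrt r)$.

**Theorem 5.1.** *Let $r\ge10$ and $T\ge100r^5$. There is a budget $b\le\sqrt T$ for which achieving loss zero requires at least*
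$$\frac12\Big(\frac T{120r^4}\Big)^{r-\sqrt{8r}}-T$$
*trainings.*

The proof is in Appendix A.

**Two groups.** For wide encoders, a search of exponential size is necessary with the smallest nontrivial budget.

**Theorem 5.2.** *For all large $T$ there is a width $r=\Theta(T)$ for which achieving loss zero with $b=2$ requires $2^{\Omega(T)}$ trainings.*

*Proof.* Let $\rho=\lfloor T/18\rfloor$, $E=[2\rho]$, and $s_1=s_2=\rho-1$. Let $h^0$ be in general position in $\mathbb R^\rho$. Each part can then contain at most $\rho-1$ vectors, which gives (P2).

The secret $Q$ is a $\rho$-subset of $E$. Choose its vectors generically in the hyperplane $x_\rho=0$, and the others generically in $x_1=0$. This gives (P1).

Any $\rho$-set with $1\le j\le\rho-1$ members in $Q$ is independent. Indeed, its determinant is a nonzero polynomial, as we see by assigning $e_1,\dots,e_j$ to those members and $e_{j+1},\dots,e_\rho$ to the rest. Every smaller set lies in such a set, and every larger set contains one. So only $Q$ and its complement change rank, and (P3) holds with $p=2/\binom{2\rho}\rho$. Apply Lemma 4.2 with $r=2\rho-1$. ∎

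**Polynomial accuracy.** The preceding constructions give no useful lower bound on $\sigma$, so a wrong grouping could have extremely small loss. The next result rules out a number of trainings polynomial in $T$ and $1/\varepsilon$.

**Theorem 5.3.** *For all large $T$ there are $r=\Theta(T^{1/2})$ and $b=\Theta(T^{1/4})$ for which achieving loss $T^{-14}$ requires $2^{\Omega(T^{1/4})}$ trainings.*

The proof is in Appendix B.

**Affinity matrices.** For $2\le\alpha\le T$, let $\bar\theta^{(\alpha)}_{i,j}$ be the average of $f_i(S)$ over all $\alpha$-subsets containing $i$ and $j$. This is the limit of the score in [6] as the number of sampled subsets grows.

An *affinity rule* receives these matrices for all $\alpha$. It outputs, possibly at random, $b$ groups and an assignment of each task to one group containing it. Groups may include auxiliary tasks assigned elsewhere. The loss of the rule is the average loss of the tasks in their assigned groups. This equals (2) for disjoint groups. For overlapping groups, the assignment is fixed before the final models are trained.

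**Theorem 5.4.** *Let $D\ge4$ be a power of $4$. Let $D'$ be either $1$ or a power of $4$ that is at least $D$. Put $T=D^2D'/2$ and $r=(D-1)D'$. There is an explicit family of instances such that:*

1. *in each instance, two groups achieve loss zero, and a single model has loss $1/D$;*
2. *all instances have the same affinity matrices, for every $\alpha$;*
3. *for every $b$, every affinity rule has expected loss at least*
$$\frac1D\Big(1-2\sqrt{b\ln D/D}\Big)$$
*on a uniformly random instance.*

Taking $D'=1$ shows that $o(\sqrt T/\log T)$ models remove only a vanishing fraction of the single model's loss. Taking $D=64$ and $b=2$ gives loss above $0.004$ for arbitrarily large $T$. The proof is in Appendix C.

## 6 Conclusion

With task-specific heads, no $O(T)$-training method based on losses alone can find the best grouping in general, even for a linear network. At fixed width $r$, the worst-case exponent is $r$ up to $O(\sqrt r)$. Our instances lie outside the planted model of [6], which has no heads and separates groups by distance. The results limit extensions of that analysis.

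Two questions remain open. First, the instances of Theorems 5.1–5.3 become easy with one extra model, which can take all the hidden tasks. Does an extra model always reduce the number of trainings to a polynomial? Second, our bound for constant loss covers only affinity rules. Can general algorithms achieve any constant loss with polynomially many trainings?

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[2] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 1997.

[3] C. Fifty et al. Efficiently identifying task groupings for multi-task learning. *NeurIPS*, 2021.

[4] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM J. Comput.*, 1982.

[5] A. M. Kerdock. A class of low-rate nonlinear binary codes. *Information and Control*, 1972.

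[6] D. Li, H. Ju, A. Sharma, and H. R. Zhang. Boosting multitask learning on graphs through higher-order task affinities. *KDD*, 2023.

[7] D. Li, H. L. Nguyen, and H. R. Zhang. Identification of negative transfers in multitask learning using surrogate models. *TMLR*, 2023.

[8] D. Li, A. Sharma, and H. R. Zhang. Scalable multitask learning using gradient-based estimation of task affinity. *KDD*, 2024.

[9] N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Oper. Res. Lett.*, 1982.

[10] P. D. Seymour. Recognizing graphic matroids. *Combinatorica*, 1981.

[11] T. Standley et al. Which tasks should be learned together in multi-task learning? *ICML*, 2020.

[12] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[13] S. Wu, H. R. Zhang, and C. Ré. Understanding and improving information transfer in multi-task learning. *ICLR*, 2020.

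[14] T. Zaslavsky. Biased graphs. II. The three matroids. *J. Combin. Theory B*, 1991.

[15] J. Zhang and B. Cheng. Information-theoretic requirements for gradient-based task affinity estimation in multi-task learning. arXiv:2604.07848, 2026.

[16] Z. Zhang, M. Duan, and H. R. Zhang. Efficient estimation of kernel surrogate models for task attribution. arXiv:2602.03783, 2026.

## A Proof of Theorem 5.1

**Proof Sketch.** Lemma 4.2 spends about $b^2r$ tasks on fillers, so we want about $b^2$ hidden tasks. It also requires any two capacities to sum to less than $r$, so only one capacity can be close to $r$. We meet both demands by placing symmetric products of vectors on the edges of cliques. Each small part covers all edges at one vertex. The large part must take many leftover edges, which is possible only if it finds the secret.

**Construction.** Let $c$ be the largest integer with $c(c+3)/2\le r$, so $c\ge3$. Put
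$$\rho=\frac{c(c+1)}2,\qquad K=2c\rho,\qquad n=\Big\lfloor\sqrt{T/(24r^4)}\Big\rfloor.$$
Since $T\ge100r^5$, we have $n\ge2\sqrt r-1\ge\sqrt{2r}\ge c$.

Let $E$ be the edge set of $K$ disjoint cliques, each on $n$ vertices. Given nonzero vectors $g_u\in\mathbb R^c$ on the vertices, set
$$h_{uv}=g_ug_v^\top+g_vg_u^\top.$$
These lie in the $\rho$-dimensional space of symmetric matrices. A *star*, meaning a set of edges with a common vertex, has rank at most $c$. Define
$$\kappa=\min_{0\le t\le n}\Big[c(n-t)+\binom t2\Big]=cn-\rho,$$
where the minimum is attained at $t=c$. We use one large capacity $\rho-1$ and $b-1=K(\kappa-1)/c$ small capacities $c$.

For $h^0$, choose the entries of all $g_u$ algebraically independent. A secret $Q$ consists of one edge from each clique. For $h^Q$, orient each $uv\in Q$ and set $g_v=J_{uv}g_u$, with $J_{uv}$ skew-symmetric. Choose all free parameters algebraically independent. In each family, a set of edges is independent as soon as it is independent for one value of that family's parameters.

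**Claim A.1.** *Every $h^Q$ has a packing.*

*Proof.* For $uv\in Q$ we have $g_u\perp g_v$, so $h_{uv}$ has trace zero. Thus $Q$ fits in the large part.

In each clique, choose $c$ vertices that include the ends of its secret edge. Give a small part to the star of each other vertex. There remain $K(\binom c2-1)$ edges, which we place $c$ to a part. In total this uses $K(n-c)+K(\binom c2-1)/c=b-1$ small parts. ∎

**Claim A.2.** *The reference family has no packing.*

*Proof.* Symmetric products span all symmetric matrices. Hence every matching with at most $\rho$ edges is independent.

Next, let $uv$ be an edge and $A$ a set of other edges. Suppose that a set $R$ of at most $c-1$ vertices avoids $u,v$ and meets every edge of $A$. Any $c$ vertex vectors are independent, so some $x$ is orthogonal to the vectors of $R$ and to neither $g_u$ nor $g_v$. The functional $h\mapsto x^\top hx$ vanishes on $A$ but not on $h_{uv}$. So $h_{uv}$ is outside the span of $A$.

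Such an $R$ exists whenever $|A|\le c-1$. Therefore any $c$ edges are independent.

Now take $c+1$ edges that do not form a star. If they form a matching, they are independent. Otherwise some vertex $w$ meets two of them, and some edge $uv$ among them misses $w$. Form $R$ from $w$ and one endpoint outside $\{u,v\}$ of each other edge missing $w$. Then $|R|\le c-1$, so again the edges are independent.

A set that is not a star contains at most three edges that already fail to form a star. Consequently, a set of rank at most $c$ is a star or has at most $c$ edges. A set of rank at most $\rho-1$ has no matching of size $\rho$, so $2\rho-2$ vertices cover it.

A packing would therefore give a vertex set $R$ with
$$c|R|+\#\{\text{edges missing }R\}\le c(b-1)+c(2\rho-2)=K\kappa-2c.$$
But each clique contributes at least $\kappa$ to the left side. ∎

**Claim A.3.** *Property (P3) holds with $p=\binom n2^{-\rho}$.*

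*Proof.* Fix $A\subseteq E$ and a basis $A_0$ of $A$ under $h^0$. Let $V_0$ be the set of endpoints of $A_0$, so $|V_0|\le2\rho$. Let $Q'$ be the set of secret edges with both ends in $V_0$.

If $|Q'|\ge\rho$, then $V_0$ consists of two vertices from each of $\rho$ cliques, and all these pairs are secret. This has probability at most $\binom n2^{-\rho}$.

Suppose that $|Q'|\le\rho-1$. Since $h^0$ is generic, $\operatorname{rank}_Q(A)\le\operatorname{rank}_0(A)$. For equality, it suffices to find one value of the parameters of $h^Q$ at which $A_0$ is independent.

Products of orthogonal pairs span the traceless symmetric matrices: use the pairs $(e_i,e_j)$ and $(e_i+e_j,e_i-e_j)$. We can thus assign vectors to $V_0$ so that the edges of the matching $Q'$ receive orthogonal pairs with independent products. Perturb these vectors slightly so that all are nonzero and $A_0$ is independent.

Let $B$ be the projection of the identity matrix onto the orthogonal complement of $\{h_e:e\in Q'\}$. Before the perturbation $B=I$, so by continuity $B$ is positive definite. Also $g_u^\top Bg_v=0$ for $uv\in Q'$. Replacing every $g_u$ by $B^{1/2}g_u$ makes these pairs orthogonal and keeps $A_0$ independent.

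Every other secret edge has an end outside $V_0$. Choose nonzero vectors outside $V_0$ that make those pairs orthogonal too. Finally, $J_{uv}=(g_vg_u^\top-g_ug_v^\top)/\|g_u\|^2$ gives $g_v=J_{uv}g_u$ for every secret edge. ∎

*Proof of Theorem 5.1.* We have $r\ge\rho+c$ and $\rho>c$, so the width conditions of Lemma 4.2 hold. Since $b\le Kn$ and $K^2\le8r^3$,
$$|E|+2b^2r\le3K^2n^2r\le24r^4n^2\le T.$$
In particular, $b\le\sqrt T$ and $2b\le T$. The lemma shows that at least $\frac12\binom n2^\rho-T$ trainings are needed.

Put $x=\sqrt{T/(24r^4)}>6$. Then $\binom n2\ge(x-1)(x-2)/2\ge x^2/5=T/(120r^4)\ge1$. Maximality of $c$ gives $r\le\rho+2c+1$, and $(2c+1)^2\le4c(c+3)\le8r$. Hence $\rho\ge r-\sqrt{8r}$. ∎

## B Proof of Theorem 5.3

**Proof Sketch.** We use the incidence vectors of a graph with one extra coordinate, so that all minors are small integers. The graph is a ring with two cliques at each position. The capacities force the large part to choose one clique per position. Only the secret choice saves the last dimension.

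**Construction.** Let $n=\lfloor T^{1/4}/3\rfloor\ge3$ and $z_i=6n+i$ for $i\in[n]$. Take terminals $t_1,\dots,t_n$, with $t_{n+1}=t_1$. For $x\in\{1,2\}$, let $C_{i,x}$ be a clique on $t_i,t_{i+1}$ and $z_i-1$ private vertices. Each clique has its own edges, and $E$ is their union. Write $z_C=z_i$ for a clique $C$ at position $i$.

Given weights $w_{i,x}$, orient each edge $uv$ of $C_{i,x}$ and set
$$h_{uv}=\big(e_u-e_v,\ w_{i,x}(\mathbf 1[u=t_i]-\mathbf 1[v=t_i])\big).$$
The reference weights are $w_{i,x}=x$. For a secret $Q\in\{1,2\}^n$, the weights are $w_{i,x}=\mathbf 1[x\ne Q_i]$. There are $b=n+1$ capacities: the small ones $z_1,\dots,z_n$ and the large one $\sum_iz_i-1$.

The *graphic rank* of an edge set is the rank of its vectors $e_u-e_v$. The *gain* of a cycle is the signed sum of the last coordinates along it. Cycles generate all dependencies among incidence vectors. So the rank of an edge set is its graphic rank, plus one if it contains a cycle of nonzero gain.

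There are three kinds of cycles:

* A cycle inside one clique has gain zero.
* A cycle through the two cliques at one position has gain $\pm1$.
* A cycle around the ring through $C_{1,x_1},\dots,C_{n,x_n}$ has gain $\pm\sum_iw_{i,x_i}$. This is never zero under $h^0$. Under $h^Q$ it is zero exactly when $x=Q$.

The cliques $C_{i,Q_i}$ together have rank $\sum_iz_i-1$ under $h^Q$. The other cliques fit in the small parts, which proves (P1).

A set changes rank only if it contains a ring cycle and all its ring cycles follow $Q$. For a fixed set, at most one secret has this property. So (P3) holds with $p=2^{-n}$.

Say that a part *spans* a clique if its edges in that clique connect all the clique's vertices.

**Claim B.1.** *In any packing, every clique is spanned by some part.*

*Proof.* Suppose that a clique on $z+1$ vertices is spanned by no part. Restrict the parts to this clique. Let $s$ be the sum of their graphic ranks, and let $t\le z$ be the largest size of a connected component of any of them.

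The edges leaving that component belong to other parts and have graphic rank $z$. Hence $s\ge z+t-1$. Counting edges within components gives $\binom{z+1}2\le ts/2$. Use the first bound if $t\ge z/2+1$ and the second otherwise. In both cases $s\ge3z/2$.

Now delete the last coordinate and all terminal coordinates. Distinct cliques then use disjoint coordinates, and the rank of any subset of one clique drops by at most one. In the sum of the ranks of all parts, each clique $C$ thus contributes at least $z_C-1$. The unspanned clique contributes at least
$$3z/2-(n+1)>(z-1)+2n.$$
This exceeds the total capacity, which is $\sum_C(z_C-1)+2n-1$. ∎

**Claim B.2.** *The reference family has no packing.*

*Proof.* Suppose that it has one. Let $\mathcal A$ be the set of cliques spanned by the large part. Let $j$ be the number of positions with both cliques in $\mathcal A$.

By Claim B.1, we may assign every other clique to a small part that spans it. Two cliques have rank above $12n$, so each small part receives at most one. If both cliques at position $i$ are in $\mathcal A$, then part $i$ receives either nothing or a clique with $z_C\le z_i-1$. Therefore
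$$\sum_{C\notin\mathcal A}z_C\le\sum_iz_i-j,\qquad\text{and so}\qquad\sum_{C\in\mathcal A}z_C\ge\sum_iz_i+j.$$

If $\mathcal A$ misses a position, its union has graphic rank $\sum_{\mathcal A}z_C-j$. Otherwise the graphic rank is one less, but there is a ring cycle of nonzero gain. Either way the large part has rank at least $\sum_iz_i$, which exceeds its capacity. ∎

*Proof of Theorem 5.3.* The ambient dimension is $\rho\le14n^2$. To bound $\sigma$, it suffices to consider independent sets, since adding vectors within their span only increases $\sum h_eh_e^\top$.

The matrix of an independent set has an invertible square submatrix using all its columns. Incidence matrices are totally unimodular, and the extra row has entries of size at most $2$. So all minors are integers of size at most $2\rho$. By Cramer's rule, the inverse of this submatrix has norm at most $2\rho^2$. Since $\|h_e\|^2\le6$, we may take $\sigma=1/(24\rho^4)=\Omega(T^{-2})$.

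Set $r=15n^2$, which exceeds $\rho$ and the sum of any two capacities. Also
$$|E|+2b^2r\le56n^3+30n^2(n+1)^2\le81n^4\le T.$$
For large $T$ we have $\sigma(2T)^{-11}>T^{-14}$. Lemma 4.2 gives a lower bound of $2^{n-1}-2(n+1)$ trainings. ∎

## C Proof of Theorem 5.4

**Proof Sketch.** The tasks form several orthonormal bases, and we relabel each basis independently. On any two tasks, the relabeling agrees with a symmetry of the instance, so the affinity scores do not change. On a whole group, it spreads the task vectors almost evenly over all directions.

We use Kerdock's theorem [5] (see also [2]). For every $k\ge1$, there are $2^{2k-1}$ quadratic forms $\phi_c$ on $\mathbb F_2^{2k}$ whose polar matrices $B_c$ have invertible pairwise differences. The polar matrix is defined by $\phi_c(x+z)=\phi_c(x)+\phi_c(z)+x^\top B_cz$.

*Proof of Theorem 5.4.* Let $n=D/2$. Let $V_1,V_2$ be binary vector spaces of sizes $D,D'$, and put $V=V_1\oplus V_2$. Define $\phi_1,\dots,\phi_n$ on $V$ by adding $n$ distinct Kerdock forms on $V_1$ to $n$ distinct Kerdock forms on $V_2$. Omit the second summand if $D'=1$. The polar matrices still have invertible differences.

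For $c\in[n]$ and $u\in V$, define $y_{c,u}\in\mathbb R^V$ by
$$y_{c,u}(x)=|V|^{-1/2}(-1)^{\phi_c(x)+u\cdot x}.$$
For each $c$, these vectors form an orthonormal basis. The instances are indexed by $s\in V^n$. In instance $s$, task $(c,u)$ has vector $y_{c,u+s_c}$.

**Part 1.** Fix distinct $x_0,x_1\in V_1$. Each task vector satisfies $y(x_0,x')=\pm y(x_1,x')$ for all $x'\in V_2$, with a sign depending only on the task. Each sign class obeys $D'$ independent linear equations, so it has rank at most $r$. For the single model, $M_{[T]}=nI$, and the loss is $nD'/T=1/D$.

**Part 2.** For $v,z\in V$, the orthogonal map $y(x)\mapsto(-1)^{v\cdot x}y(x+z)$ sends $y_{c,u}$ to $\pm y_{c,u+v+B_cz}$. Losses are invariant under orthogonal maps and sign changes. So this permutation of the tasks preserves every affinity matrix of the instance $s=0$.

For $c\ne c'$, the equations $v+B_cz=s_c$ and $v+B_{c'}z=s_{c'}$ have a solution, because $B_c-B_{c'}$ is invertible. For $c=c'$, take $z=0$ and $v=s_c$. Thus on every pair of tasks, the relabeling by $s$ agrees with one of these symmetries. Every score is therefore independent of $s$.

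**Part 3.** By Part 2, the rule's output is independent of $s$. Fix its randomness, and let $I$ be the set of tasks assigned to one group. Then $M_I=\sum_cP_c$, where $P_c$ projects onto the selected vectors of basis $c$. For uniform $s$, these projections are independent. Their means are scalar matrices $p_c\,\mathrm{Id}$, with $\sum_cp_c=\mu:=|I|/|V|$.

For $\beta>0$, the mean of $e^{-\beta P_c}$ is $(1-(1-e^{-\beta})p_c)\,\mathrm{Id}$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Applying it once for each $c$ gives
$$\mathbb E\operatorname{tr}e^{-\beta M_I}\le DD'\exp\big(-(1-e^{-\beta})\mu\big).$$

Here $F(I)$ is the sum of the $D'$ smallest eigenvalues of $M_I$ on $\mathbb R^V$. By convexity, the left side is at least $D'\exp(-\beta\,\mathbb EF(I)/D')$. Using $1-e^{-\beta}\ge\beta-\beta^2/2$, we obtain
$$\frac{\mathbb EF(I)}{D'}\ge\Big(1-\frac\beta2\Big)\mu-\frac{\ln D}\beta.$$

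Sum over the $b$ groups, whose values of $\mu$ add up to $n$. By (1) and $T=nDD'$, the expected loss is at least
$$\frac1D\Big(1-\frac\beta2-\frac{2b\ln D}{\beta D}\Big).$$
Choosing $\beta=2\sqrt{b\ln D/D}$ completes the proof. ∎
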